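# Generic Identifiability of Large Connected Asynchronous Dynamic Bayesian Networks from Steady-State Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene networks are measured in time series because a lone time slice is thought to show association but not direction. This paper studies fully observed Boolean dynamic Bayesian networks (DBNs) whose genes are updated asynchronously and have at most $k$ parents each. For every connected graph on at least $n_0(k)=O(k^7)$ genes and almost every choice of tables, we prove that the steady-state distribution singles out the network among all $k$-parent networks, up to the unit of time. This includes every arc, its direction and every table. Feedback loops are allowed, and no form of regulation function is assumed. We also learn the tables from polynomially many steady-state slices under three further assumptions: an undirected interaction map of bounded degree is given, regulation is weak, and the tables are randomly perturbed.

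**Keywords:** dynamic Bayesian networks, gene regulatory networks, identifiability, smoothed analysis, steady-state data

## 1 Introduction

Page and Ong (2004) asked how a fixed number of expression measurements should be divided among time series. They showed that Boolean DBNs with few parents per gene are learnable from many series of two slices, but not from one long series. Their advice to shorten the series stops at two. With one slice per experiment, they explain, a correlation between two genes could come from an arc in either direction or from a common regulator. They also caution that a cell does not update its genes on a common clock.

This paper removes the common clock and asks whether one slice is enough. The data are independent cells, each measured once after the network has reached its steady state. No transition is observed and no gene is manipulated.

Later work on the length of time series still relies on observed transitions (Tu et al., 2022; Kungurtsev et al., 2024). For snapshots, Weinreb et al. (2018) stress that many dynamics share one distribution unless further constraints are imposed. The closest rigorous positive results that we know concern linear drift. They cover Gaussian Lyapunov models (Varando & Hansen, 2020; Dettling et al., 2023) and generic identifiability up to scale on connected graphs with non-Gaussian noise (Recke & Hansen, 2026). For Boolean variables, Dettmer et al. (2016) and Dettmer and Berg (2018) reconstruct asymmetric Ising models from their steady states, using mean-field expansions and simulations.

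Our starting point is that stationarity imposes linear equations on the unknown rates. This idea goes back at least to Hansen and Scheinkman (1995). Bairey et al. (2020) solve local systems of such equations to learn open quantum dynamics, and they find numerically that the solution is typically unique. The algorithm in Section 3.2 follows the same plan. What is new here is a proof of uniqueness, for arbitrary tables and every large connected graph, and a polynomial bound on the conditioning of the equations. The results carry three messages.

First, a bound on the number of parents is enough to make direction visible. Almost every large connected asynchronous network is determined by its steady state, up to the unit of time (Theorem 3.2). The graph need not be known, and it may contain cycles and hubs.

Second, qualifications of this kind are unavoidable. The conclusion fails on every disconnected graph, on very small graphs, and for exceptional tables on every graph.

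Third, the information can be extracted efficiently from weakly regulated, randomly perturbed networks when a bounded-degree map shows which pairs of genes interact (Theorem 3.7). The map need not show the direction of any interaction.

The main proof rests on one device. The steady state is a rational function of the rates, so a rank condition may be checked at negative rates, which describe no cell. When the rates of a set of genes nearly cancel, the correlation of that whole set is amplified. We arrange $n-1$ such cancellations at once, and the equations then become simple enough to solve by hand.

## 2 Definitions and Terminology

A time slice is a vector $x\in\{-1,1\}^n$, and $\mathrm{flip}_i\,x$ is $x$ with coordinate $i$ negated. We write $[j]=\{1,\dots,j\}$.

**Definition 2.1.** *A $k$-parent graph is a directed graph on $[n]$ in which each gene $i$ has a set $\mathrm{Pa}(i)$ of at most $k$ parents other than itself. An asynchronous Boolean DBN, or network, on this graph is a list $r=(r_1,\dots,r_n)$ of nonnegative functions, where $r_i$ depends only on $x_i$ and $x_{\mathrm{Pa}(i)}$. In state $x$, gene $i$ flips at rate $r_i(x)$.*

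These are the Boolean continuous time Bayesian networks of Nodelman et al. (2002). The same stationary distributions arise in discrete time if each step redraws one random gene from its conditional probability table. We call $r_i$ the *table* of gene $i$. A graph is *connected* if it is connected when directions are ignored.

**Definition 2.2.** *A network is positive if all of its table entries are positive. Its steady state is then its unique stationary distribution $\pi$. A property holds for generic networks on a graph if it holds for all positive networks outside the zero set of some nonzero polynomial in the table entries.*

For a set $T$ of genes, a superscript denotes a product and a subscript on rates or weights denotes a sum. Thus $x^T=\prod_{i\in T}x_i$ and $r_T=\sum_{i\in T}r_i$. Every function of $x$ has a unique expansion $f=\sum_A\hat f(A)x^A$.

We regard a distribution as a linear functional $m$ on functions of $x$, with *moments* $m(T)=m(x^T)$. The functional $e_S$ has moment $1$ at $S$ and moment $0$ at every other set.

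The generator
$$Lf(x)=\tfrac12\sum_i r_i(x)\bigl(f(\mathrm{flip}_i\,x)-f(x)\bigr)$$
satisfies $Lx^T=-r_Tx^T$. Hence $m$ is stationary exactly when it obeys the *balance equations*
$$m(r_T\,x^T)=0\qquad\text{for all }T\subseteq[n].\tag{1}$$

## 3 Results

### 3.1 Asynchronous Boolean DBN from unlimited 1-slice data

Multiplying every rate by one constant leaves the steady state unchanged. The following is therefore the most that one can ask.

**Definition 3.1.** *A positive $k$-parent network $r$ is identifiable from 1-slice data if every $k$-parent network, on any graph, for which the steady state of $r$ is stationary is a constant multiple of $r$.*

There are three immediate obstructions.

- On a disconnected graph, each component can be rescaled separately.
- If $2\le n\le k+1$, the rates $c_i\,\pi(\mathrm{flip}_i\,x)$ preserve $\pi$ for all constants $c_i\ge0$.
- On any graph, if no $r_i$ depends on $x_i$, the steady state is uniform.

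Throughout, put
$$d=2k+1,\qquad M=4d(d+1),\qquad n_0(k)=32Md\,(32k^2M+1).$$

**Theorem 3.2.** *Let $k\ge1$, and let $G$ be a connected $k$-parent graph on $n\ge n_0(k)$ genes. A generic network $r$ on $G$ is identifiable from 1-slice data. More strongly, let $\pi$ be its steady state, and let each $g_i$ be a real function of $x_i$ and at most $k$ other variables. If $\pi(g_Tx^T)=0$ for all $T$, then $g$ is a constant multiple of $r$.*

*Proof.* There are finitely many $k$-parent graphs, so we may fix the graph $G'$ of $g$. Let the *family* $\mathrm{Fam}(i)$ consist of $i$ and its parents in $G$ and in $G'$. It has at most $d$ members. Put $K_0=\bigcap_i\mathrm{Fam}(i)$.

We enlarge the linear system. For a functional $m$, let $\mathcal K(m)$ be the space of pairs $(g,q)$ such that each $g_i$ is a function of $x_{\mathrm{Fam}(i)}$, the function $q$ has degree at most $d$, and
$$m\bigl((q+g_T)\,x^T\bigr)=0\qquad\text{for all }T\subseteq[n].\tag{2}$$

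Lemma 3.3 below gives a functional $m^*$ with $\dim\mathcal K(m^*)\le2^{|K_0|}$. This bound is witnessed by a nonzero minor of the system (2), and the minor is a polynomial in the moments. By Lemma 3.4, it is nonzero at the steady state of some positive network on $G$. The steady state is a rational function of the tables. Hence $\dim\mathcal K(\pi)\le2^{|K_0|}$ for generic $r$.

We can exhibit that many solutions. For $A\subseteq K_0$, let $\sigma_i^A$ be $-1$ if $i\in A$ and $1$ otherwise, and put
$$g_i^A=\sigma_i^A\,r_i\,x^A,\qquad q^A=r_A\,x^A=-Lx^A.$$
Then $(q^A+g_T^A)x^T=r_{T\triangle A}\,x^{T\triangle A}$, so these pairs lie in $\mathcal K(\pi)$ by (1). They are linearly independent because $r_1>0$. They therefore form a basis.

A solution with $q=0$ is a combination of these pairs with coefficients $c_A$ such that $L\bigl(\sum_Ac_Ax^A\bigr)=0$. The generator of an irreducible chain annihilates only constants. So only $c_\emptyset$ can be nonzero, and $g=c_\emptyset r$. □

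To state the lemmas, fix a spanning tree $\mathcal T$ of $G$, made of $n-1$ arcs of $G$ with their directions. Suppose the genes are numbered so that each $[j]$ induces a subtree $\mathcal T_j$. Call sets $S_2,\dots,S_n$ *admissible* if

1. $j\in S_j\subseteq[j]$;
2. $S_j$ together with all of its ancestors in $\mathcal T_j$ is connected;
3. any two of the sets intersect.

To such sets we attach the functional $m^*=e_\emptyset+e_{S_2}+\dots+e_{S_n}$.

**Lemma 3.3.** *For $n\ge n_0(k)$ there are a numbering and admissible sets such that $\dim\mathcal K(m^*)\le2^{|K_0|}$.*

*Proof.* Call a gene a *hub* if it lies in more than $n/(32M)$ families. The set $K$ of hubs has fewer than $32Md$ members.

*Step 1: laying the tree out on a line.* Put $s=4M$. We find a subtree and a center $z$ in it with three properties. The subtree contains no hub except possibly $z$. It contains a child of $z$. Its branches at $z$ split into two groups of at least $s$ genes each.

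Suppose that some component $C$ of $\mathcal T-K$ has at least $4ks$ genes. Let $c$ be a centroid of $C$, so that every branch at $c$ has at most $|C|/2$ genes.

- If $c$ has a child in $C$, take $z=c$. As the first group use one branch with at least $s$ genes or, if there is none, collect branches until their total first reaches $s$. At least $s$ genes remain.
- Otherwise $c$ has at most $k$ branches, and one of them has at least $4s-1$ genes. Let $z$ be the parent of $c$ in that branch. The first group is the branch at $z$ that contains $c$, and the second is the rest.

Suppose instead that every component has fewer than $4ks$ genes. By the choice of $n_0$, some hub $z$ is adjacent to components with at least $8k^2s$ genes in total. There are more than $k$ of these components, so one is attached through a child of $z$. Collect them until their total first reaches $s$. Again at least $s$ genes remain.

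Place $z$ at position $0$. List one group at positions $1,2,\dots$ and the other at $-1,-2,\dots$, with each gene after its neighbor on the path to $z$. Put a child of $z$ first in its group. Continue each list in the same manner with the other genes of the branches of $\mathcal T-z$ that it meets. Append any remaining branches to either list.

We now name genes by their positions $-\ell,\dots,\ell'$, where we may assume $\ell'\ge\ell\ge4M$. Every interval $[-a,b]$ with $a,b\ge0$ is connected in $\mathcal T$. No position $i$ with $0<|i|\le4M$ is a hub. One of $\pm1$ is a child of $0$.

*Step 2: the sets.* Number the genes in the order
$$0,\,-1,\,1,\,-2,\,2,\dots,-(2M-1),\,2M-1;\qquad -2M,\dots,-\ell;\qquad 2M,\dots,\ell'.$$
Put $\mu=2d+1$. Then $M=\mu^2-1$ is even, and $\mu$ is invertible modulo $4M$. Each gene $-a<0$ or $b>0$ receives the set $[-a,b]$, with the other index chosen as follows.

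| Gene | Range of the other index | Condition |
|---|---|---|
| $-a$ or $b$, with index in $[1,M)$ | $\{0,1\}$ | $a+b$ is odd |
| $-a$ or $b$, with index in $[M,2M)$ | $[0,M)$ | $a\equiv\mu b+1\pmod M$ |
| $-a$, with $a\ge2M$ | $[0,2M)$ | $a\equiv\mu b+1\pmod{2M}$ |
| $b\ge2M$ | $[0,4M)$ | $a\equiv\mu b+1\pmod{4M}$ |

There is one exception. When $b$ is a positive multiple of $8M$, in which case $a=1$, we delete gene $0$ from its set.

These sets are admissible. Each gene comes last in its own set. The exceptional sets contain both $-1$ and $1$, so they regain $0$ as an ancestor. Every other set contains $0$ and at least one of $\pm1$.

Let $\mathcal S$ consist of these sets and $\emptyset$. Call the sets from the last two rows *late*, and the other members of $\mathcal S$ *early*. We claim that a late set differs from every other member in more than $2d$ genes.

This is clear if the other member is $\emptyset$ or comes from the first row. Otherwise the two pairs $(a,b)$ differ by some $(\alpha,\beta)\ne(0,0)$ with $\alpha\equiv\mu\beta\pmod M$. If $|\alpha|+|\beta|\le\mu-1$, then $|\alpha-\mu\beta|\le\mu(\mu-1)<M$. This forces $\alpha=\mu\beta$ and then $\alpha=\beta=0$. The claim follows.

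*Step 3: solving the equations.* Take $(g,q)\in\mathcal K(m^*)$. For each set $A$, define
$$\Psi_A(S)=\hat q(A)+\sum_{i\in S\triangle A}\hat g_i(A).$$
This is a constant plus $\sum_{i\in S}\gamma_i$, where $\gamma_i=\pm\hat g_i(A)$. In particular, $\gamma_i=0$ unless $A\subseteq\mathrm{Fam}(i)$. The functions $\Psi_A$ determine $(g,q)$, and they vanish for $|A|>d$. Equation (2) becomes
$$\sum_{S\in\mathcal S}\Psi_{S\triangle T}(S)=0\qquad\text{for all }T.\tag{3}$$

Let $S$ be late and $|A|\le d$. By Step 2, only one term of (3) survives at $T=S\triangle A$. So every $\Psi_A$ vanishes on every late set.

Suppose that $A$ contains a gene that is not a hub. Then at most $n/(32M)$ of the $\gamma_i$ are nonzero. Write
$$\Psi_A([-a,b])=P(a)+V(b),\qquad V(b)=\gamma_1+\dots+\gamma_b.$$
For $b\ge2M$, the late sets give
$$V(b)=-P\bigl((\mu b+1)\bmod4M\bigr)+\gamma_0\,\mathbf 1[8M\mid b].\tag{4}$$
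The right side has period $8M$. If it were not constant, at least $\lfloor(\ell'-2M)/(8M)\rfloor$ of the $\gamma_b$ would be nonzero. This number exceeds $n/(32M)$, because $\ell'\ge(n-1)/2$ and $n\ge40M+2$.

So (4) is constant. It follows that $P$ takes a single value $P_0$ on $[0,4M)$, and that $\gamma_0=0$. The sets of the genes $-a$ with $2M\le a<4M$ use every $b\in[0,2M)$. Hence $V(b)=-P_0$ for all $b\ge0$, and $P_0=0$ because $V(0)=0$. The remaining late sets give $P(a)=0$ for all $a$. Thus $\Psi_A$ is identically zero.

Only the sets $A\subseteq K$ are left. Two distinct early sets differ at some position $i$ with $0<|i|<2M$, which is not a hub. So for early $S$ and $A\subseteq K$, again only one term of (3) survives at $T=S\triangle A$. Therefore $\Psi_A$ vanishes on all of $\mathcal S$.

Vanishing at $\emptyset$ removes the constant term. By condition 1, the other equations determine all the $\gamma_i$ from $\gamma_0$. Since $a+b$ is odd in every row of the table, the solution is $\gamma_i=(-1)^i\gamma_0$, except that $\gamma_b$ and $\gamma_{b+1}$ are doubled when $b$ is a positive multiple of $8M$.

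A nonzero solution has no zero coefficient, so it requires $A\subseteq K_0$. Each such $A$ contributes at most one dimension. □

The next lemma passes from $m^*$, which need not be a probability distribution, to true steady states. It uses the *triangular rates*
$$r_i=\lambda_i-x_iF_i,$$
where $\lambda_i$ is any real number and $F_i$ is any real function of the parents of $i$ in $\mathcal T$. For these rates, (1) reads
$$m(\emptyset)=1,\qquad\lambda_T\,m(T)=\sum_{i\in T}m\bigl(F_i\,x^{T\setminus i}\bigr).\tag{5}$$

Give the genes distinct powers of two as weights $\omega_i$, with parents lighter than their children. Every monomial on the right of (5) belongs to a set lighter than $T$. So (5) is a recursion, and it has a unique solution when $\lambda_T\ne0$ for all nonempty $T$.

Let $a_S$ be the right side of (5) at $T=S$. It is a polynomial in the coefficients of $F$. Its denominators are products of forms $\lambda_U$ with $\omega_U<\omega_S$.

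**Lemma 3.4.** *Let $S_2,\dots,S_n$ be admissible. A polynomial $Q$ in the moments that vanishes at the steady state of every positive network on $G$ also vanishes at $m^*$.*

*Proof.* By Cramer's rule, the solution of (1) with $m(\emptyset)=1$ is a rational function of the tables. Positive tables form an open set. Hence $Q$ also vanishes at the solution of (5).

For triangular rates on $\mathcal T_j$ and $S\subseteq[j]$, define a functional $w_S^j$ as follows. Its moment at $S$ is $1$, and its moments at lighter sets are $0$. For heavier $T$,
$$(\lambda_T-\lambda_S)\,w_S^j(T)=\sum_{i\in T}w_S^j\bigl(F_i\,x^{T\setminus i}\bigr).$$
This is the left eigenvector of $L$ with eigenvalue $-\lambda_S$. In particular, $w^j_\emptyset$ solves (5). Put
$$m_j=w^j_\emptyset\otimes e_\emptyset+\sum_{l>j}w^j_{S_l\cap[j]}\otimes e_{S_l\setminus[j]},$$
where the second factors act on the genes after $j$.

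We show by downward induction that $Q(m_j)=0$, as a rational function of the parameters of $\mathcal T_j$. The case $j=n$ was just proved. The case $j=1$, with $F_1=0$, is the lemma.

Let $j\ge2$, and fix generic real parameters on $\mathcal T_{j-1}$. The remaining parameters are $\lambda_j$ and a vector $\xi$. This vector lists the coefficients of $F_j$ and those of the monomials containing $x_j$ in the other $F_i$. At $\xi=0$, gene $j$ is decoupled. The eigenvalues are distinct for generic $\lambda$, so we have the rational identity
$$w_R^j=w^{j-1}_{R\setminus j}\otimes e_{R\cap\{j\}}\qquad(\xi=0).\tag{6}$$

Write $S=S_j$, and let $\bar\lambda$ be the value of $\lambda_j$ that makes $\lambda_S=0$. We will let $(\lambda_j,\xi)$ tend to $(\bar\lambda,0)$.

First consider $R=S_l\cap[j]$ with $l>j$. A denominator $\lambda_U-\lambda_R$ of $w_R^j$ can vanish at $\bar\lambda$ only if the indicator vectors satisfy $1_U-1_R=\pm1_S$. The plus sign is impossible because $R$ meets $S$. The minus sign is impossible because $U$ is heavier than $R$. So $w_R^j$ is continuous at $(\bar\lambda,0)$, and its limit is given by (6).

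Next, by linearity of the recursion (5),
$$w^j_\emptyset=m'+\frac{a_S}{\lambda_S}\,m''.$$
Here $m'$ follows (5) except that its moment at $S$ is set to $0$. The functional $m''$ is $0$ on sets lighter than $S$, is $1$ at $S$, and follows (5) on heavier sets. Both functionals and $a_S$ are regular at $(\bar\lambda,0)$.

By (6), $a_S$ vanishes whenever $\xi=0$. Also $m''=w_S^j$ when $\lambda_S=0$. Hence
$$m'\to w^{j-1}_\emptyset\otimes e_\emptyset,\qquad m''\to w^{j-1}_{S\setminus j}\otimes e_{\{j\}}.$$

The implicit function theorem solves the equation $\lambda_j-\bar\lambda=a_S(\lambda_j,\xi)$ near $(\bar\lambda,0)$, giving $\lambda_j(\xi)\to\bar\lambda$ as $\xi\to0$. By Lemma 3.5 below and the genericity of the fixed parameters, $a_S(\bar\lambda,\xi)$ is a nonzero polynomial in $\xi$. Let $\xi\to0$ through points where it does not vanish. At such points $\lambda_j(\xi)\ne\bar\lambda$, so $w^j_\emptyset$ is defined and $a_S/\lambda_S=1$.

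Thus $m_j\to m_{j-1}$, and $Q(m_{j-1})=0$. □

**Lemma 3.5.** *Consider triangular rates on a directed tree. Let $S$ be nonempty, and let $\bar S$ consist of $S$ and its ancestors. If $\bar S$ is connected, then $a_S$ does not vanish identically on the hyperplane $\lambda_S=0$.*

*Proof.* Put $y_i=(1+x_i)/2$, and choose $F_i=2c_i\,y^{\mathrm{Pa}(i)}-\lambda_i$, with parents taken in the tree. Then $Ly_i=-\lambda_iy_i+c_iy^{\mathrm{Pa}(i)}$, so
$$m(y^T)=\frac1{\lambda_T}\sum_{i\in T}c_i\,m\bigl(y^{(T\setminus i)\cup\mathrm{Pa}(i)}\bigr).\tag{7}$$
We have $m(y^S)=2^{-|S|}\sum_{U\subseteq S}m(U)$. Hence $\lambda_Sm(y^S)$ restricts to $2^{-|S|}a_S$ on the hyperplane. We examine its coefficient of $\prod_{i\in\bar S}c_i$.

Say that a step of (7) *fires* gene $i$, replacing it by its parents. The coefficient collects the histories from $S$ to $\emptyset$ in which every gene of $\bar S$ fires exactly once. A gene that fired before one of its children would be reinserted and would have to fire again. So these histories are exactly the orderings of $\bar S$ with children before parents. Each contributes the product of $1/\lambda_T$ over the nonempty sets $T$ visited after $S$. It suffices to find one point of the hyperplane at which all of these $\lambda_T$ are positive.

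For $v\in\bar S$, choose $s(v)\in S$ equal to $v$ or descended from it. Start from $\lambda=0$ on $S$ and $\lambda=1$ elsewhere. For each arc $i\to v$ within $\bar S$ that has $i\in S$, add $1$ to $\lambda_i$ and subtract $1$ from $\lambda_{s(v)}$. Then $\lambda_S=0$.

At an intermediate stage, let $Z$ be the set of genes of $\bar S$ that have not fired. It is a nonempty proper subset of $\bar S$, closed under taking ancestors. The current set $T$ consists of $S\cap Z$ and the genes of $Z\setminus S$ that have a fired child. Therefore
$$\lambda_T=\sum_{\substack{i\to v\text{ in }\bar S\\ i\in S}}\bigl(1_Z(i)-1_Z(s(v))\bigr)+\#\{i\in Z\setminus S:\ i\text{ has a fired child}\}.$$
Every term is nonnegative. By connectivity, some arc $i\to v$ has $i\in Z$ and $v\in\bar S\setminus Z$. This arc contributes $1$ to the sum if $i\in S$, and to the count otherwise. So $\lambda_T>0$. □

Theorem 3.2 gives a consistent estimator that needs no knowledge of the graph. Among $k$-parent networks with largest rate $1$, choose one that minimizes the total absolute violation of (1) by the empirical distribution. These networks form a compact set, and almost surely every limit point satisfies (1) for $\pi$. The estimates therefore converge to the normalized target. This argument gives no polynomial bound on time or sample size.

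### 3.2 Perturbed asynchronous Boolean DBN from polynomially many slices

No finite sample size works for all generic targets, because a target can be arbitrarily close to an exceptional one. We therefore use smoothed analysis (Spielman & Teng, 2004).

An *interaction map* is a connected undirected graph $\Gamma$ of maximum degree at most $k$. A network on $\Gamma$ may use all neighbors of a gene as its parents. Write $\lambda_i=\hat r_i(\emptyset)$.

**Definition 3.6.** *For $0<\rho<1$, a network on $\Gamma$ is $\rho$-weak if every gene satisfies*
$$1-\rho\le\lambda_i\le1,\qquad\sum_{A\ne\emptyset}|\hat r_i(A)|\le\rho\lambda_i.$$
*A $\sigma$-perturbed $\rho$-weak target is obtained from a fixed network on $\Gamma$ by adding an independent uniform variable on $[-\sigma,\sigma]$ to each coefficient $\hat r_i(A)$ that $\Gamma$ allows. We require every possible outcome to be $\rho$-weak.*

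**Theorem 3.7.** *For every $k\ge2$ and $0<\rho<1$ there are constants $b,C$ and a polynomial-time algorithm with the following property. Let $\Gamma$ be an interaction map on $n\ge b$ genes, let $0<\epsilon,\delta,\sigma<1$, and let $r$ be a $\sigma$-perturbed $\rho$-weak target on $\Gamma$. Given $\Gamma$ and at least $(n/(\epsilon\delta\sigma))^C$ independent steady-state slices, the algorithm outputs tables $\tilde r$ such that*
$$\max_{i,x}\bigl|\tilde r_i(x)-r_i(x)/\lambda_1\bigr|\le\epsilon$$
*with probability at least $1-\delta$ over the perturbation and the data.*

*Proof.* Constants in this proof depend only on $k$ and $\rho$. Take $b$ from Lemma 3.8 below. A *window* is a connected set $B$ of $b$ genes.

Let $H_B(m)$ be the matrix with a row for each $T\subseteq B$ and a column for each coefficient $\hat r_i(A)$ with $i\in B$. Its entries are
$$\mathbf 1[i\in T]\;m(T\triangle A).$$
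This matrix has bounded size. It involves only the set $U$ consisting of $B$ and its neighbors. By (1), the true coefficients on $B$ lie in the kernel of $H_B(\pi)$. We show that, with high probability, the second smallest singular value is at least inverse polynomial.

*Step 1: the moments are local and analytic.* We use the standard contraction argument for the dual of a spin system (Holley & Stroock, 1979). For nonempty $T$, equation (1) says
$$m(T)=-\frac1{\lambda_T}\sum_{i\in T}\sum_{A\ne\emptyset}\hat r_i(A)\,m(T\triangle A).\tag{8}$$
With $m(\emptyset)=1$ fixed, this is a contraction with factor $\rho$ in the maximum norm. Suppose that two $\rho$-weak networks agree on all genes within distance $t$ of $U$. Iterating (8) shows that their moments on $U$ differ by at most $2\rho^t$.

Equation (8) remains a contraction for complex coefficients with $\sum_{A\ne\emptyset}|\hat r_i(A)|<\operatorname{Re}\lambda_i$. So the moments are holomorphic and bounded by $1$ on a complex neighborhood of the $\rho$-weak networks. This neighborhood has constant width in each coordinate.

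*Step 2: a minor is rarely small.* By Lemma 3.8, some minor $\Delta$ of $H_B$, of order one less than the number of columns, is nonzero for a network in which the genes outside $B$ have no parents. Within this family, $\Delta$ is rational and the $\rho$-weak networks have nonempty interior. So there is a $\rho$-weak network $r^\circ$ with $|\Delta|\ge2c>0$. The number $c$ may be taken constant, because there are finitely many possibilities for $B$ and its incident edges.

Choose a constant $t$ so large that changing the tables beyond distance $t$ from $U$ changes $\Delta$ by at most $c$. Condition on those distant tables. Then $\Delta$ is a function of a bounded number $D$ of coefficients, which range over a bounded convex set $\mathcal W$. It is bounded and holomorphic near $\mathcal W$, and $|\Delta|\ge c$ at the point given by $r^\circ$.

Restrict $\Delta$ to a segment in $\mathcal W$ that starts at this point, parametrized by $[0,1]$. All such restrictions lie in a normal family with no zero limit. By the theorems of Montel and Hurwitz, each equals on $[0,1]$ a monic polynomial of bounded degree times a function bounded away from zero, with uniform bounds. So $|\Delta|<\eta$ on a set of length $O(\eta^\alpha)$, for a constant $\alpha>0$.

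Integrating in polar coordinates gives the same bound on volume in $\mathcal W$. Hence
$$\Pr[\,|\Delta|<\eta\,]=O(\eta^\alpha\sigma^{-D}).$$
The entries of $H_B(\pi)$ are bounded. So when $|\Delta|\ge\eta$, its second smallest singular value is $\Omega(\eta)$.

*Step 3: the algorithm.* Choose a spanning tree of $\Gamma$, and for each tree edge choose a window containing it. A union bound gives $|\Delta|\ge\eta$ in all these windows with probability $1-\delta/2$, where $1/\eta$ is polynomial in $n/(\delta\sigma)$. By Hoeffding's inequality, $O(\tau^{-2}\log(n/\delta))$ slices estimate all the matrix entries to within $\tau$ with probability $1-\delta/2$.

In each window, compute the right singular vector of the estimated matrix that belongs to its least singular value. Up to sign, it is within $O(\tau/\eta)$ of the normalized true coefficient vector. Each $\lambda_i$ lies in $[1-\rho,1]$. So we obtain every table $r_i/\lambda_i$, and the ratio $\lambda_j/\lambda_i$ for every tree edge, to within $O(\tau/\eta)$.

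Multiply the ratios along the tree from gene $1$. If $\tau$ is a small constant times $\epsilon\eta/n$, this gives every $r_i/\lambda_1$ to within $\epsilon$. □

The window lemma does not follow directly from Theorem 3.2. Genes in a window have parents outside it, and adding the equations of those parents would introduce new unknown tables.

**Lemma 3.8.** *For each $k\ge2$ there is $b$ such that, for every window $B$ of $b$ genes, $H_B(\pi)$ has a one-dimensional kernel for some positive network in which the genes outside $B$ have no parents.*

*Proof.* Let $O$ be the set of neighbors of $B$ outside $B$. Let each gene in $O$ switch on at rate $\kappa p$ and off at rate $\kappa(1-p)$. For $Z\subseteq O$, let $\pi_Z$ be the steady state on $B$ when the genes in $Z$ are held on and the rest of $O$ is held off. As $\kappa\to0$, the conditional law of $B$, given that exactly $Z$ is on, tends to $\pi_Z$.

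Express the tables on $B$ in the basis $y^Zx^A$, where $y_u=(1+x_u)/2$, $Z\subseteq O$ and $A\subseteq B$. Divide the corresponding columns by $p^{|Z|}$. Let $\kappa\to0$ and then $p\to0$. The column $(i,Z,A)$ tends to
$$T\mapsto\mathbf 1[i\in T]\;\pi_Z(T\triangle A).$$
Rank cannot increase in a limit. So it suffices to make the kernel of this limiting matrix one-dimensional.

Group the columns into blocks by $Z$. Block $Z$ involves the genes $J=\{i\in B:Z\subseteq\mathrm{Pa}(i)\}$. If $b\ge n_0(k)$, Theorem 3.2 shows that block $\emptyset$ has a one-dimensional kernel for generic tables. We add the other nonempty blocks in order of increasing $|Z|$. We show that each generically raises the rank by its full number of columns.

For such a block, $1\le|J|\le k$. The tables that the genes of $J$ use when exactly $Z$ is on affect $\pi_{Z'}$ only if $Z'\supseteq Z$. So we may vary these tables without changing the span $W$ of the earlier blocks. The dimension of $W$ is less than $h=2^{k+1}b+1$.

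**Claim.** *There are $h$ positive networks on $\Gamma[B]$, with the same tables outside $J$, such that the $J$-columns of their $h$ matrices, taken together, are linearly independent.*

Given the claim, the same holds for generic common tables. Choose these so that the earlier blocks also have their generic rank. The $h$ column spaces form a direct sum. If each met $W$ nontrivially, then $W$ would have dimension at least $h$. So one of the $h$ choices adds a full block to the rank, as required.

It remains to prove the claim. The idea is to let a distant, slow part of the window record which of the $h$ networks is running.

Delete from $\Gamma[B]$ all genes within distance $n_0(k)$ of $J$ in that graph. The numbers of deleted genes and of remaining components are bounded in terms of $k$. For large $b$, some component $Y$ therefore satisfies $2^{|Y|-1}\ge h$.

Put $X=B\setminus Y$. Each component of $\Gamma[X]$ that meets $J$ has at least $n_0(k)$ genes. It also contains all neighbors in $B$ of its genes from $J$. In one such component choose a gene $z$ adjacent to a gene $o\in Y$.

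Let the genes of $X$ ignore $Y$, and give those outside $J$ generic positive tables. Write $\pi_X$ for the steady state on $X$. Two facts hold.

- For generic tables on $J$, the $J$-columns are independent on the rows $T\subseteq X$. Indeed, by Theorem 3.2 a dependency is a multiple of the true rates on each component that meets $J$. It vanishes outside $J$, so the multiple is zero.
- The mean $\pi_X(x_z)$ is a nonconstant rational function of the tables on $J$. This is true when the genes on a shortest path from $J$ to $z$ are noisy copies of their predecessors. Hence it is true for generic tables outside $J$.

Direct a spanning tree of $Y$ away from $o$, and give it generic positive triangular rates. Add $\beta x_z$ to the rate of $o$, with $\beta>0$ small. Multiply all rates in $Y$ by $\kappa'$, and let $\kappa'\to0$.

Any limit of the steady state is stationary for the dynamics of $X$ with $Y$ frozen. It therefore has the form $\pi_X\otimes\nu$. Divide the balance equations for $T\subseteq Y$ by $\kappa'$ and pass to the limit. They show that $\nu=\nu_s$, the triangular steady state on $Y$ with $\lambda_o$ replaced by
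$$s=\lambda_o+\beta\,\pi_X(x_z).$$

For each $S\subseteq Y$ containing $o$, Lemma 3.5 shows that the rational function $s\mapsto\nu_s(S)$ has a pole at $s=-\lambda_{S\setminus o}$. The moments of lighter sets do not have this pole. These $2^{|Y|-1}$ functions are therefore linearly independent, and they remain so on any infinite set of values of $s$.

Thus we can choose $h$ sets of tables on $J$ such that each has independent $J$-columns on $X$, and the $h$ functionals $\nu_s$ are linearly independent. In the limit, each column on $B$ is a column on $X$ tensored with the corresponding $\nu_s$. These tensors are linearly independent, and independence persists for small $\kappa'>0$. □

## 4 Lessons and Limitations

Page and Ong (2004) recommend many short time series. For generic asynchronous networks that are large and connected, a series of length one already carries the causal structure. The only information lost is the speed of the process. The reason is that a $k$-parent network has only $O(2^kn)$ parameters, while stationarity imposes $2^n-1$ equations. Theorem 3.2 shows that enough of these equations are independent.

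Under the assumptions of Theorem 3.7, directions can also be recovered from polynomially many cells. Put $\theta=\epsilon+\sigma/(1-\rho)$. Suppose that each arc of the unperturbed network is witnessed by a coefficient larger than $2\theta$ in absolute value. Then keeping the estimated coefficients larger than $\theta$ in absolute value returns exactly its arcs.

The results are asymptotic, and we have not optimized the constants. For $k=2$, our $n_0$ is about $3\times10^8$. If the target and its competitors also have at most $k$ children per gene, then $n\ge32Md$ suffices, because Lemma 3.3 then meets no hubs. That bound is 19,200 for $k=2$. The only lower bound shown here is $n\ge k+2$. The constants in Theorem 3.7 are much larger, so it establishes polynomial learnability and not a practical sample size.

Genericity refers to the full space of tables. A restricted family, such as logistic regulation, needs its own argument. We also assume that each slice is an exact reading of every gene in one cell at steady state.

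Two questions remain open. One is whether polynomially many slices suffice without an interaction map or without weak regulation. The other is whether Theorem 3.2 has an analogue for the synchronous networks of Page and Ong, whose balance equations are not linear in the tables.
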